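\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\PP}{\mathcal P}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Recovering Richness and Linear Diversity Indices\\ from a Truncated Entropic Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Grabchak approximate a linear diversity index with bounded weights by the first $n$ terms of its expansion in the entropic basis. If every species has abundance at least $a$, their error bound decays like $(1-a)^n$. We determine how much better an arbitrary function of the exact values of the same $n$ elements can do on this class. The number of elements needed to determine species richness is asymptotic to $\left(\ln^2(1/a)/(2a)\right)^{1/3}$ as $a\to0$. If $n\to\infty$ and $n^3a\to x\in(0,\infty)$, the largest ratio of two compatible values of richness tends to $\coth^2\sqrt{x/2}$. For linear indices with bounded weights and $(n+1)a\le\eta<1$, the error exponent improves to $n\arccosh\frac1{1-na}$, up to an additive $\mathcal O(\ln(1/a))$. This is best possible for Shannon's entropy and for R\'enyi's entropy of non-integer order less than $n$. The rules attaining these bounds do not use the value of $a$. Finally, $\mathcal O((N\ln N)^{1/3})$ elements determine a population of known size $N$; here we do not have a matching lower bound.\\

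\noindent\textbf{keywords:} diversity indices; entropic basis; species richness; identifiability; Chebyshev polynomials.
\end{abstract}

\section{Introduction}

The diversity of a population is usually summarized by a symmetric function of the abundances $\p=\{p_k\}$ of its species, such as the richness $K$ or Shannon's entropy $H$. Building on Zhang and Zhou (2010), Zhang and Grabchak (2016) showed that every such index is determined by the entropic basis
$$
\zeta_{1,v}=\sum_kp_k(1-p_k)^v,\qquad v=0,1,2,\dots.
$$
They also showed that the familiar indices are linear, $\theta=\sum_vw_v\zeta_{1,v}$ with $|w_v|\le M$, or are monotone functions of linear ones. A sample of size $n$ gives unbiased estimators of $\zeta_{1,0},\dots,\zeta_{1,n-1}$. They therefore cut the series after $n$ terms, at a cost of
\begin{equation}\label{eq:ZG}
\Big|\theta-\sum_{v<n}w_v\zeta_{1,v}\Big|\le MK(1-p_\wedge)^n,
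\end{equation}
where $p_\wedge$ is the abundance of the rarest species. We ask how far \eqref{eq:ZG} can be improved if the partial sum is replaced by any function of the same $n$ numbers.

Suppose that $p_\wedge\ge a$. To find the richness exactly, the partial sum needs about $a^{-1}\ln(1/a)$ terms in the worst case. The Chebyshev polynomials that underlie the estimator of Wu and Yang (2019), taken on $[a,1]$, give a better linear combination. Its error exponent is about $2n\sqrt a$, and it needs about $\frac12a^{-1/2}\ln(1/a)$ terms. We show that the true number is
$$
(1+o(1))\left(\frac{\ln^2(1/a)}{2a}\right)^{1/3},\qquad a\to0.
$$
For $a=10^{-6}$, our bound shows that $490$ elements suffice, while the partial sum may need more than $10^7$. We also find the limiting factor by which richness is left undetermined when $n$ is of order $a^{-1/3}$. For the class of linear indices with bounded weights, and $(n+1)a\le\eta<1$, we show that the best exponent is $n\arccosh\frac1{1-na}+\mathcal O(\ln(1/a))$. When $na$ is small the main term is about $\sqrt{2n^3a}$, compared with $na$ in \eqref{eq:ZG}.

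These are results on identification from exact values of the basis. They do not bound the bias or the variance of an estimator based on one sample of size $n$. A statistical consequence is given in Remark \ref{rem:stat}.

The gain over linear rules comes from the fact that each abundance is shared by a whole number of species. Classical moment bounds, see {\it e.g.}, Harris (1959) and Mao and Lindsay (2007), optimize over arbitrary mixing measures and do not use this fact. The closest work on identification that we know is Gates (2026), who shows, without a rate, that finitely many power sums do not determine Shannon's entropy. Acharya, Orlitsky, Suresh, and Tyagi (2017) obtain distributions with equal power sums by changing the constant term of a polynomial, and we use their device in Section \ref{sec:linear}. A cube root also appears in the analysis of the conjugate gradient method under a bound on the trace, see Spielman and Woo (2009), who build on Axelsson and Lindskog (1986). Their idea is to place a zero of a polynomial at each of the few large eigenvalues. We use it in Section \ref{sec:finite}, but the sharp constants require a different argument.

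Section \ref{sec:prelim} fixes notation. Section \ref{sec:rich} bounds the ambiguity in richness, and Section \ref{sec:sharp} constructs populations that asymptotically attain the bound. Section \ref{sec:linear} treats all linear indices with bounded weights. Section \ref{sec:finite} treats populations with a known number of individuals.

\section{Preliminaries}\label{sec:prelim}

All distributions in this paper have finitely many species, and only positive abundances are listed. We write $K(\p)$ for the number of species and $\PP(a)$ for the set of distributions with $p_\wedge\ge a$. Thus $K\le1/a$ on $\PP(a)$. Recall that $K=\sum_{v\ge0}\zeta_{1,v}$, and that $H=-\sum_kp_k\ln p_k$ and $h_r=\sum_kp_k^r$, $r>0$, are also linear indices with bounded weights. R\'enyi's entropy is $H_r=(1-r)^{-1}\ln h_r$.

\begin{definition}
We write $\p\sim_n\q$ if $\zeta_{1,v}(\p)=\zeta_{1,v}(\q)$ for $v=0,\dots,n-1$.
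\end{definition}

Equivalently, $\p$ and $\q$ have the same power sums of degrees $1,\dots,n$. If both have at most $n$ species, Newton's identities then show that they agree up to a permutation. For $t\ge0$ let
$$
D(t)=\#\{k:p_k>t\}-\#\{k:q_k>t\}.
$$
For any polynomial $f$ with $f(0)=0$,
\begin{equation}\label{eq:D}
\sum_kf(p_k)-\sum_kf(q_k)=\int_0^\infty f'(t)D(t)\,dt.
\end{equation}
Hence $\p\sim_n\q$ if and only if $D$ is orthogonal to $\Pi_{n-1}$, where $\Pi_m$ denotes the real polynomials of degree at most $m$.

We use two standard facts. First, a nonzero function orthogonal to $\Pi_{n-1}$ changes sign at least $n$ times. Second, the integrals of a polynomial in $\Pi_{n-1}$ over $n$ disjoint intervals of positive length can be prescribed arbitrarily, because if they all vanish then the polynomial has $n$ zeros.

Let $T_m$ be the Chebyshev polynomial, so that $T_m(\cosh y)=\cosh my$. For $ma<1$ put
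$$
\tau_m=T_m\left(\frac1{1-ma}\right).
$$
This increases with $m$. Comparing power series gives $\cosh\sqrt{2y}\le1/(1-y)$ on $[0,1)$, with agreement to first order at $0$. Therefore
\begin{equation}\label{eq:tau}
\tau_m\ge\cosh\sqrt{2m^3a},\qquad \tau_m=\cosh\left((1+o(1))\sqrt{2m^3a}\right)\ \mbox{ as }ma\to0.
\end{equation}

Given nodes $0<t_0<\dots<t_m$, let $L_i=\prod_{j\ne i}t_j/(t_j-t_i)$ and $\Lambda(t_0,\dots,t_m)=\sum_i|L_i|$. Lagrange's formula says that $P(0)=\sum_iL_iP(t_i)$ for $P\in\Pi_m$. Since $L_i$ has sign $(-1)^i$,
\begin{equation}\label{eq:Lambda}
\Lambda(t_0,\dots,t_m)=Q(0),\quad\mbox{where } Q\in\Pi_m\mbox{ and }Q(t_i)=(-1)^i.
\end{equation}

Finally, for an integer $k\ge0$ and $B>0$, Fej\'er's polynomial $g_{k,B}\in\Pi_k$ is defined by
$$
g_{k,B}(B\sin^2\phi)=\frac{\sin^2((k+1)\phi)}{(k+1)^2\sin^2\phi}.
$$
It satisfies
\begin{equation}\label{eq:Fejer}
g_{k,B}(0)=1,\qquad 0\le g_{k,B}(t)\le\min\left\{1,\frac{B}{(k+1)^2t}\right\}\quad\mbox{for }0<t\le B.
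\end{equation}

\section{Recovery of Richness}\label{sec:rich}

Our first result limits the number of species that can be lost without changing the first $n$ basis elements. It places no condition on the abundances of $\q$.

\begin{theorem}\label{th:upper}
Let $n\ge3$ and $(n-2)a<1$. If $\p\in\PP(a)$ and $\q\sim_n\p$, then
$$
\big(K(\p)-K(\q)\big)\,\tau_{n-2}\le K(\p)+K(\q).
$$
\end{theorem}

This leads to a rule that does not involve $a$. Let $K_n(\p)=\min\{K(\q):\q\sim_n\p\}$, which is a function of $\zeta_{1,0},\dots,\zeta_{1,n-1}$ alone.

\begin{corollary}\label{cor:Kn}
For every $\p$ and every $n\ge3$,
$$
K\tanh^2\sqrt{(n-2)^3p_\wedge/2}\ \le\ K_n\ \le\ K.
$$
In particular, $K_n=K$ whenever $n\ge2+\left(\ln^2(4K)/(2p_\wedge)\right)^{1/3}$.
\end{corollary}

\begin{proof}
If $(n-2)p_\wedge\ge1$ then $K\le n$, and $K_n=K$ by Newton's identities. Otherwise take $a=p_\wedge$ and $y=\sqrt{(n-2)^3a/2}$. By Theorem \ref{th:upper} and \eqref{eq:tau}, $K_n/K\ge(\tau_{n-2}-1)/(\tau_{n-2}+1)\ge\tanh^2y$. Hence $K-K_n<4Ke^{-2y}$, which gives the last claim.
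\end{proof}

Two lemmas are needed for Theorem \ref{th:upper}. The first is a Chebyshev inequality in which the sum of the nodes is bounded instead of the largest node. The function $F$ in its proof is borrowed from the spectral theory of Jacobi matrices, compare Deift and Simon (1983).

\begin{lemma}\label{lem:cheb}
Let $1\le m\le m'$ and $0<a\le t_0<\dots<t_{m'}$. If $t_1+\dots+t_m\le1$, then $ma<1$ and $\Lambda(t_0,\dots,t_{m'})\ge\tau_m$.
\end{lemma}

\begin{proof}
Clearly $ma<1$. Adding a node on the right increases every $|L_i|$, so we may take $m'=m$. Let $Q$ be as in \eqref{eq:Lambda} and put $S(z)=Q(a-z)$. The polynomial $Q$ has one zero in each $(t_{i-1},t_i)$, and it decreases to the left of the first. Thus $S$ has a positive leading coefficient $c$, and $S(x)\ge1$ for $x\ge0$. For $0<\phi<\pi$ the intermediate value theorem gives
$$
S(z)-\cos\phi=c\prod_{i=1}^m\big(z+u_i(\phi)\big),\qquad t_{i-1}-a<u_i(\phi)<t_i-a.
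$$
Let $\mu$ be the law of $u_i(\phi)$ when $i$ and $\phi$ are independent and uniform. It is a probability measure on $[0,1]$, and its mean satisfies $0<\bar u\le(1-ma)/m$. Define
$$
G(z)=(2c)^{1/m}\exp\int\ln(z+u)\,d\mu(u),\qquad F=\frac12\left(G+\frac1G\right).
$$
Since $\mu$ has mass $1$, both functions are analytic off $[-1,0]$ and real on the rest of the real line.

We use the classical formula
$$
\frac1\pi\int_0^\pi\ln|2(w-\cos\phi)|\,d\phi=\ln|\xi|,\qquad w=\frac{\xi+\xi^{-1}}2,\quad|\xi|\ge1.
$$
With $w=S(z)$ it reads $|G(z)|^m=|\xi|$. Hence $|G|\ge1$, and for $x>0$ we have $F(x)\ge1$ and $S(x)=T_m(F(x))$. In the upper half-plane $0<\arg G<\pi$, so that
$$
\operatorname{Im}F=\tfrac12\left(1-|G|^{-2}\right)\operatorname{Im}G\ge0 .
$$
At infinity $F(z)=A(z+\bar u)+\mathcal O(1/z)$ with $A=(2c)^{1/m}/2$. Nevanlinna's representation therefore gives a finite positive measure $\rho$ on $[0,1]$ such that
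$$
F(z)=A(z+\bar u)-\int\frac{d\rho(u)}{z+u}.
$$
It follows that $F(x)/(x+\bar u)$ is nondecreasing on $(0,\infty)$. Its limit at $0$ is at least $1/\bar u$. Thus $F(a)\ge1+a/\bar u\ge1/(1-ma)$, and $Q(0)=S(a)=T_m(F(a))\ge\tau_m$.
\end{proof}

The second lemma is where we use that $D$ takes integer values. A {\it positive layer} is a connected component of one of the sets $\{D\ge j\}$, $j=1,2,\dots$. A {\it negative layer} is a component of one of the sets $\{D\le-j\}$. Layers with different $j$ are counted separately. Each layer is an interval $J=[\alpha,\beta)$. Layers of opposite signs are disjoint, and $D=\sum_J\epsilon_J1_J$, where $\epsilon_J=\pm1$ is the sign of $J$.

Exactly $|K(\p)-K(\q)|$ layers start at $0$. The number of layers with an endpoint at $t>0$ is the size of the jump of $D$ at $t$, which is at most the number of times $t$ occurs in $\p$ and $\q$ together. So, counting with multiplicity,
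\begin{equation}\label{eq:ends}
\mbox{there are at most $K(\p)+K(\q)$ nonzero endpoints, and their sum is at most $2$.}
\end{equation}
The right endpoint of a positive layer is always an abundance of $\p$.

\begin{definition}
A chain consists of $n+1$ disjoint layers $J_i=[\alpha_i,\beta_i)$, $i=0,\dots,n$, listed from left to right and alternating in sign, and of weights $c_i>0$ such that the functional
$$
\mathcal L(f)=\sum_{i=0}^n(-1)^ic_i\int_{J_i}f(t)\,dt
$$
vanishes on $\Pi_{n-1}$.
\end{definition}

\begin{lemma}\label{lem:chain}
If $\p\sim_n\q$, there is a finite family of chains in which the weights given to each layer add up to $1$. Every chain satisfies $\beta_0+\dots+\beta_{n-1}\le1$.
\end{lemma}

\begin{proof}
Consider the cone of nonnegative vectors $(c_J)$ for which $\sum_Jc_J\epsilon_J1_J$ is orthogonal to $\Pi_{n-1}$. It contains $(1,\dots,1)$, which is therefore a finite sum of vectors on extreme rays. The cone is cut out of an orthant by $n$ linear equations, so each of these vectors has at most $n+1$ nonzero coordinates.

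For such a vector the function $\sum_Jc_J\epsilon_J1_J$ is not zero, so it takes alternating signs at some $n+1$ points. Each point lies in a layer of the corresponding sign with $c_J>0$. These layers are pairwise disjoint, since two of the same sign are separated by a point where $D$ has the opposite sign. They account for all nonzero coordinates, and so they form a chain. Finally, $\beta_i\le\alpha_{i+1}$ and \eqref{eq:ends} give $2\sum_{i<n}\beta_i\le\sum_{i<n}(\beta_i+\alpha_{i+1})\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We may assume that $K(\p)>K(\q)$. Take a chain with $\alpha_0=0$. Its first layer is positive, so $\beta_0\ge a$. We claim that
\begin{equation}\label{eq:chain}
c_0\,\tau_{n-2}\le c_0+2\sum_{i=1}^nc_i.
\end{equation}
Sum this over those chains of Lemma \ref{lem:chain} that have $\alpha_0=0$. The left side becomes $(K(\p)-K(\q))\tau_{n-2}$, and the right side is at most the number of nonzero endpoints. By \eqref{eq:ends}, the theorem follows from the claim.

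Choose $R\in\Pi_n$ with $R(\beta_0)=1$ and $\int_{J_i}R'=2(-1)^i$ for $i=1,\dots,n$. The equation $\mathcal L(R')=0$ says that the right side of \eqref{eq:chain} equals $c_0R(0)$. It remains to show that $R(0)\ge\tau_{n-2}$.

For $i=1,\dots,n$, the derivative $R'$ has sign $(-1)^i$ at some interior point $y_i$ of $J_i$. Hence it has a simple zero $x_i\in(y_i,y_{i+1})$ for $i=1,\dots,n-1$, and no other zeros. Put $x_0=\beta_0$ and $x_n=\beta_n$. Then $R'$ has sign $(-1)^i$ on $(x_{i-1},x_i)$. The layer $J_i$ lies in $[x_0,x_n]$ and contains no $y_j$ with $j\ne i$. So it can meet only this interval and its two neighbors, on which $R'$ has the opposite sign. Consequently
$$
(-1)^i\big(R(x_i)-R(x_{i-1})\big)\ge(-1)^i\int_{J_i}R'=2,\qquad i=1,\dots,n.
$$

Let $Q\in\Pi_n$ satisfy $Q(x_i)=(-1)^i$ for $i=0,\dots,n$, and let $0<\lambda<1$. By the mean value theorem, $(R-\lambda Q)'$ has sign $(-1)^i$ at some point of each $(x_{i-1},x_i)$. All of its zeros lie between these points, so it is negative on $[0,x_0]$. Thus $R(0)-\lambda Q(0)>1-\lambda>0$. Letting $\lambda\to1$ gives $R(0)\ge\Lambda(x_0,\dots,x_n)$. Since $x_0\ge a$ and
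$$
x_1+\dots+x_{n-2}\le\beta_2+\dots+\beta_{n-1}\le1,
$$
Lemma \ref{lem:cheb} gives $R(0)\ge\tau_{n-2}$.
\end{proof}

\begin{remark}
No linear rule can do as well. A linear combination of $\zeta_{1,0},\dots,\zeta_{1,n-1}$ has the form $\sum_kP(p_k)$ with $P\in\Pi_n$ and $P(0)=0$. Suppose that it is within $\varepsilon$ of $K$ on $\PP(a)$, where $a\le1/8$ and $n^2a\le1$. For $t\in[a,1/4]$ and $j=\lfloor1/(4t)\rfloor$, compare $2j$ species of abundance $t$ with $j$ species of abundance $2t$, adding one species of abundance $1-2jt$ to both. This shows that $W(t)=1-2P(t)+P(2t)$ satisfies $|W(t)|\le2\varepsilon/j\le16\varepsilon t$. The inequalities of Chebyshev and Markov for polynomials then give $|W'|\le C\varepsilon n^2$ on $[0,1/4]$. Since $W(0)=1$, we get $\varepsilon\ge c/(n^2a)$, where $c,C>0$ are absolute constants. The worst-case error of a linear rule thus tends to infinity when $n=o(a^{-1/2})$.
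\end{remark}

\section{Sharpness of the Bound for Richness}\label{sec:sharp}

We now construct populations for which Theorem \ref{th:upper} is nearly an equality.

\begin{theorem}\label{th:lower}
Let $n,k,d$ be positive integers and let $m=n+3k+3$. If $ma<1$ and $d\,\tau_m\le k^3$, then there are $\p,\q\in\PP(a)$ with $\p\sim_n\q$ and
$$
K(\p)-K(\q)=d,\qquad K(\p)+K(\q)\le d\,\tau_m+3m.
$$
\end{theorem}

We first record what the two theorems give together. Let $n^*(a)$ be the least $n$ such that $\p\sim_n\q$ implies $K(\p)=K(\q)$ for all $\p,\q\in\PP(a)$.

\begin{corollary}\label{cor:sharp}
1. As $a\to0$,
$$
n^*(a)\sim\left(\frac{\ln^2(1/a)}{2a}\right)^{1/3}.
$$
2. If $n\to\infty$ and $n^3a\to x\in(0,\infty)$, then
$$
\max\left\{\frac{K(\p)}{K(\q)}:\ \p,\q\in\PP(a),\ \p\sim_n\q\right\}\to\coth^2\sqrt{x/2}.
$$
\end{corollary}

\begin{proof}
Both upper bounds follow from Corollary \ref{cor:Kn} and $K\le1/a$. For the lower bounds we apply Theorem \ref{th:lower} with $k=\lceil n/\ln n\rceil$, so that $m\sim n$.

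For Part 1, fix $\gamma\in(0,1)$, and take $d=1$ and $n=\lfloor\gamma(\ln^2(1/a)/(2a))^{1/3}\rfloor$. By \eqref{eq:tau}, $\ln\tau_m\sim\gamma^{3/2}\ln(1/a)$, while $\ln k^3\sim\ln(1/a)$. The theorem applies for small $a$ and gives $n^*(a)>n$.

For Part 2, take $d=n^2$. Now $\tau_m\to\tau:=\cosh\sqrt{2x}$, so the theorem applies for large $n$. It gives $K(\p)+K(\q)\le(\tau+o(1))(K(\p)-K(\q))$. Hence $K(\p)/K(\q)\ge(\tau+1)/(\tau-1)-o(1)$, and $(\tau+1)/(\tau-1)=\coth^2\sqrt{x/2}$.
\end{proof}

To prove Theorem \ref{th:lower} we first allow fractional numbers of species and then round. The rounding errors are corrected by a function with values $\pm1$. The existence of such a function goes back to Markov, see Krein and Nudel'man (1977). We also need to control the sum of its points of discontinuity, since these become abundances.

\begin{lemma}\label{lem:round}
Let $\varphi$ be measurable on $I=[c-b,c+b]$, with $|\varphi|\le1/2$. There is a step function $\chi:I\to\{-1,1\}$ with exactly $n$ jumps, at points $s_1,\dots,s_n$, such that $\chi-\varphi$ is orthogonal to $\Pi_{n-1}$ on $I$ and $\sum_is_i\le nc+2b$.
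\end{lemma}

\begin{proof}
We may take $I=[-1,1]$. Let $\omega$ minimize $\int_I(|\omega|-\varphi\omega)$ over the monic real polynomials of degree $n$. The minimum exists because this functional lies between $\frac12\|\omega\|_1$ and $\frac32\|\omega\|_1$. Differentiating at the minimum shows that $\sgn\omega-\varphi$ is orthogonal to $\Pi_{n-1}$. This function has the sign of $\omega$ almost everywhere, so $\omega$ has $n$ simple zeros in $(-1,1)$. Let $s$ be their sum, and let $\chi$ agree with $\sgn\omega$ away from them.

The Chebyshev polynomials of the second kind, $U_j(\cos\phi)=\sin((j+1)\phi)/\sin\phi$, have leading coefficient $2^j$ and satisfy $\|U_j\|_1=2$. Comparing $\omega$ with $2^{-n}U_n$ gives $\|\omega\|_1\le6\cdot2^{-n}$. The expansion of $\omega$ in these polynomials begins $2^{-n}(U_n-2sU_{n-1}+\cdots)$. By orthogonality,
$$
\pi|s|\,2^{-n}=\left|\int_{-1}^1\omega(x)U_{n-1}(x)\sqrt{1-x^2}\,dx\right|\le\|\omega\|_1 .
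$$
Thus $|s|\le6/\pi<2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
All step functions below are right-continuous on $[0,\infty)$. For such a function $E$, put
$$
\mathcal N(E)=\sum_{t>0}|E(t)-E(t-)|,\qquad\mathcal M(E)=\sum_{t>0}t\,|E(t)-E(t-)|.
$$
Both quantities are subadditive. Let $c=1/m$, $b=c-a$, and $B=c+b<2/m$. Take the nodes
$$
t_j=c-b\cos\frac{\pi j}{n+k},\qquad j=0,\dots,n+k,
$$
which run from $a$ to $B$. By \eqref{eq:Lambda}, $\sum_j|L_j|=T_{n+k}(c/b)\le\tau_m$. Put $\sigma_j=d\,L_j\,g_{k,B}(t_j)$. Lagrange's formula and \eqref{eq:Fejer} give $\sum_j\sigma_jP(t_j)=d\,P(0)$ for $P\in\Pi_n$, and
$$
\sum_j|\sigma_j|\le d\,\tau_m,\qquad\sum_jt_j|\sigma_j|\le\frac{d\,\tau_mB}{k^2}\le kB.
$$
It follows that $D_0(t)=\sum_{t_j>t}\sigma_j$ equals $d$ on $[0,a)$, vanishes on $[B,\infty)$, and is orthogonal to $\Pi_{n-1}$.

Let $D_1$ be $D_0$ rounded to the nearest integer, with ties rounded toward $0$. Then $|D_1|\le2|D_0|$. The jump of $D_1$ at $t_j$ has size at most $|\sigma_j|+1$. If $D_0(t_j-)D_0(t_j)\le0$, it also has size at most $2|D_0(t_j-)|+2|D_0(t_j)|=2|\sigma_j|$. This condition holds at the last node. It holds at $n$ or more of the other nodes as well, because $D_0$ changes sign at least $n$ times. So it fails at no more than $k$ nodes, and
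$$
\mathcal N(D_1)\le d\,\tau_m+n+k+1,\qquad\mathcal M(D_1)\le2kB+kB\le6k/m.
$$

Apply Lemma \ref{lem:round} to $\varphi=D_0-D_1$ on $[a,B]$, and set $\chi=0$ outside $[a,B)$. Then
$$
\mathcal N(\chi)=2n+2,\qquad\mathcal M(\chi)\le2(nc+2b)+a+B\le(2n+6)/m.
$$
The function $D=D_1+\chi$ takes integer values, equals $d$ on $[0,a)$, vanishes on $[B,\infty)$, and is orthogonal to $\Pi_{n-1}$. Moreover $\mathcal N(D)\le d\,\tau_m+3m$ and $\mathcal M(D)\le2$.

List the locations of the downward jumps of $D$ as $\p$ and those of the upward jumps as $\q$, each repeated according to the size of the jump. The lengths of the lists differ by $d$ and add up to $\mathcal N(D)$, and all entries are at least $a$. By \eqref{eq:D} the lists have equal power sums of degrees $1,\dots,n$. In particular both have sum $\mathcal M(D)/2\in(0,1]$. Dividing by this sum gives the required members of $\PP(a)$.
\end{proof}

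\begin{remark}\label{rem:stat}
Suppose that we observe a growing number of independent samples of fixed size $n$, and that species can be told apart within a sample but cannot be matched between samples. The law of the partition of one sample into species determines, and is determined by, the power sums of degree at most $n$. Hence $K$ can be estimated consistently on $\PP(a)$ if and only if $n\ge n^*(a)$. For sufficiency, note that the finitely many sets $\{\p\in\PP(a):K(\p)=j\}$ are compact. When $n\ge n^*(a)$ their images under $(\zeta_{1,v})_{v<n}$ are disjoint, so we may choose the image nearest to the average of the unbiased estimators of Zhang and Zhou (2010).
\end{remark}

\section{Recovery of Linear Diversity Indices}\label{sec:linear}

If $(n+1)a>1$, every member of $\PP(a)$ has at most $n$ species, and the first $n$ basis elements determine it within $\PP(a)$. For $(n+1)a<1$ we have the following counterpart of \eqref{eq:ZG}.

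\begin{theorem}\label{th:linear}
Let $n\ge3$ and $(n+1)a<1$.\\
1. If $\p,\q\in\PP(a)$ and $\p\sim_n\q$, then
$$
\sum_{v=0}^\infty|\zeta_{1,v}(\p)-\zeta_{1,v}(\q)|\le\frac4{a^3\,\tau_{n-2}}.
$$
2. There are $\p,\q\in\PP(a)$ with $\p\sim_n\q$ such that, for all $0<r<n+1$,
$$
|H(\p)-H(\q)|\ge\frac{a^2}{2\,\tau_{n+1}},\qquad|h_r(\p)-h_r(\q)|\ge\frac{|\sin\pi r|\,a^{2r}}{5\,\tau_{n+1}}.
$$
\end{theorem}

Part 1 gives a single rule for all linear indices. Among the distributions with the given $\zeta_{1,0},\dots,\zeta_{1,n-1}$, choose one, $\p^{(n)}$, whose smallest abundance is as large as possible. It exists by compactness, and choosing it requires no knowledge of $K$ or $p_\wedge$. If $\p\in\PP(a)$ then $\p^{(n)}\in\PP(a)$. So, under the assumptions of the theorem, every linear index with $|w_v|\le M$ satisfies
$$
|\theta(\p^{(n)})-\theta(\p)|\le\frac{4M}{a^3\,\tau_{n-2}}.
$$
Let $\mathcal E_\theta(n,a)$ be the infimum, over all functions of $\zeta_{1,0},\dots,\zeta_{1,n-1}$, of the worst-case error in approximating $\theta$ on $\PP(a)$.

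\begin{corollary}\label{cor:exponent}
Fix $\eta<1$, and let $n\ge3$ and $(n+1)a\le\eta$. For every linear index $\theta$ with bounded weights,
$$
\ln\mathcal E_\theta(n,a)\le-n\arccosh\frac1{1-na}+\mathcal O\big(\ln(1/a)\big),
$$
where the constant depends only on $\theta$ and $\eta$. The same formula holds with equality for $H$, and for $h_r$ and $H_r$ with a fixed non-integer $r\in(0,n)$.
\end{corollary}

The first term on the right dominates as soon as $n/n^*(a)\to\infty$.

\begin{proof}
The quantity $\mathcal E_\theta(n,a)$ is half the supremum of $|\theta(\p)-\theta(\q)|$ over pairs $\p\sim_n\q$ in $\PP(a)$. The function $y\arccosh(1/(1-y))$ has a bounded derivative on $(0,\eta]$. Hence $\ln\tau_{n-2}$ and $\ln\tau_{n+1}$ both equal $n\arccosh(1/(1-na))+\mathcal O(1)$, and we can apply Theorem \ref{th:linear}. For $H_r$, note that $h_r$ lies between $1$ and $a^{r-1}$ on $\PP(a)$. Differences of $h_r$ and of $\ln h_r$ therefore agree up to a factor of $a^{-|r-1|}$.
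\end{proof}

\begin{proof}[Proof of Theorem \ref{th:linear}]
For Part 1, suppose first that $K(\p)\ne K(\q)$. Theorem \ref{th:upper} then gives $\tau_{n-2}\le2/a$, so the sum is at most $K(\p)+K(\q)\le2/a\le4/(a^2\tau_{n-2})$.

Now let $K(\p)=K(\q)$, so that all layers lie in $[a,1]$. Fix a chain. For $(t_0,\dots,t_n)$ in the box $J_0\times\dots\times J_n$, let $V=\prod_{i<j}(t_j-t_i)$, and let $V_i$ be the same product with $t_i$ omitted. In terms of divided differences,
\begin{equation}\label{eq:dd}
\sum_{i=0}^n(-1)^iV_if(t_i)=(-1)^nV\,f[t_0,\dots,t_n].
\end{equation}
Since $V_i$ does not depend on $t_i$, the integral of the left side over the box has the form $\sum_i(-1)^i\gamma_i\int_{J_i}f$ with $\gamma_i>0$. It vanishes on $\Pi_{n-1}$. By the second standard fact of Section \ref{sec:prelim}, such a relation is unique up to a factor, so $(\gamma_i)$ is a positive multiple of $(c_i)$. In particular $\mathcal L(f)\ge0$ whenever $(-1)^nf^{(n)}\ge0$ on $[a,1]$. This applies to $f(t)=(1-t)^v$ for every $v\ge0$.

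Let $W=V/\prod_jt_j$, so that $(-1)^iV_i=Wt_iL_i$. The polynomial $t^{-1}\big(1-\prod_j(1-t/t_j)\big)$ lies in $\Pi_n$ and agrees with $1/t$ at the nodes. Evaluating it at $0$ gives $\sum_iL_i/t_i=\sum_i1/t_i\le(n+1)/a\le a^{-2}$. Also, $\sum_i|L_i|\ge\tau_{n-2}$ by Lemmas \ref{lem:cheb} and \ref{lem:chain}. Therefore
$$
\sum_i(-1)^iV_it_i^{-2}\le Wa^{-2},\qquad\sum_iV_i\ge Wa\,\tau_{n-2}.
$$
Integrate these inequalities over the box. Since $t^{-2}=\sum_v(v+1)(1-t)^v$ uniformly on $[a,1]$, we obtain
$$
\sum_{v=0}^\infty(v+1)\big|\mathcal L\big((1-t)^v\big)\big|=\mathcal L(t^{-2})\le\frac1{a^3\tau_{n-2}}\sum_ic_i(\beta_i-\alpha_i).
$$
By Lemma \ref{lem:chain}, $\int fD$ is a sum of terms $\pm\mathcal L(f)$, one for each chain. The corresponding sums $\sum_ic_i(\beta_i-\alpha_i)$ add up to $\int|D|\le2$. Hence the numbers $I_v=(v+1)\int(1-t)^vD(t)\,dt$ satisfy $\sum_v|I_v|\le2/(a^3\tau_{n-2})$. By \eqref{eq:D}, $\zeta_{1,v}(\p)-\zeta_{1,v}(\q)=I_v-I_{v-1}$, where $I_{-1}=0$. Part 1 follows.

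For Part 2, let $m=n+1$ and $A(x)=T_m\big((1+mx)/(1-ma)\big)$, and let $c$ be the leading coefficient of $A$. Define $\p$ and $\q$ by
$$
A(x)-1=c\prod_{k=1}^m(x+p_k),\qquad A(x)+1=c\prod_{k=1}^m(x+q_k).
$$
All zeros of $T_m\pm1$ lie in $[-1,1]$, and for each sign they sum to $0$. Hence $\p,\q\in\PP(a)$. The two polynomials differ only in their constant terms, so $\p\sim_n\q$ by Newton's identities. For $x>0$ put
$$
\Psi(x)=\sum_k\ln(1+q_k/x)-\sum_k\ln(1+p_k/x)=\ln\frac{A(x)+1}{A(x)-1}\ge\frac2{A(x)}>0.
$$
This function is bounded and is $\mathcal O(x^{-m})$ at infinity. The zeros of $A$ lie below $-a$ and $A(0)=\tau_m$. So for $0<x\le a^2$ we have $A(x)\le\tau_m(1+x/a)^m\le e\tau_m$, and thus $\Psi(x)\ge2/(e\tau_m)$.

For $0<r<1$ we have $\int_0^\infty x^{r-1}\ln(1+t/x)\,dx=\pi t^r/(r\sin\pi r)$, which gives
$$
h_r(\q)-h_r(\p)=\frac{r\sin\pi r}{\pi}\int_0^\infty x^{r-1}\Psi(x)\,dx.
$$
By analytic continuation this holds for $0<r<m$. Differentiating at $r=1$ gives $H(\q)-H(\p)=\int_0^\infty\Psi(x)\,dx$. Restricting both integrals to $(0,a^2]$ proves Part 2, since $2/e>1/2$ and $2/(e\pi)>1/5$.
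\end{proof}

\section{Recovery of a Finite Population}\label{sec:finite}

Part 2 of Theorem \ref{th:linear} shows that about $1/a$ elements are needed to determine a member of $\PP(a)$ completely. Far fewer are needed if the population is known to consist of $N$ individuals. Let $\nu(N)$ be the least $n$ such that any two distributions $\p\sim_n\q$ whose abundances are multiples of $1/N$ agree up to a permutation.

\begin{theorem}\label{th:finite}
There are absolute constants $c,C>0$ such that, for $N\ge10$,
$$
c\,N^{1/4}(\ln N)^{-1/2}\le\nu(N)\le C\,(N\ln N)^{1/3}.
$$
\end{theorem}

We do not know the correct exponent. The upper bound combines the idea from conjugate gradients described in the introduction with a polynomial of the kind used by Borwein, Erd\'elyi, and K\'os (1999).

\begin{proof}
Take two different partitions of $N$ with equal power sums of degrees $1,\dots,n$. Let $\sigma_j$ be the difference between the multiplicities of the part $j$, let $j_0$ be the least $j$ with $\sigma_j\ne0$, and put $b_i=(j_0+i)\sigma_{j_0+i}$ for $i\ge0$. Then $|b_0|\ge1$, $\sum_i|b_i|\le2N$, and $\sum_ib_iP(i)=0$ for $P\in\Pi_{n-1}$. Let $s=\lceil\ln2N\rceil$, $B=N^{2/3}s^{-1/3}$, $k=\lfloor e\sqrt{B/s}\rfloor$, and
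$$
P(x)=g_{k,B}(x)^s\ \prod_{i=1}^s\left(1-\frac xi\right)\prod_{i>B,\ b_i\ne0}\left(1-\frac xi\right).
$$
The last product has at most $2N/B$ factors, because $b_i\ne0$ implies $|b_i|>i$. Hence $\deg P\le(2+e)(Ns)^{1/3}+s$.

We have $P(0)=1$. If $x\ge1$ is an integer with $b_xP(x)\ne0$, then $s<x\le B$, and \eqref{eq:Fejer} gives
$$
|P(x)|\le\left(\frac s{e^2x}\right)^s\binom{x-1}s\le\left(\frac s{e^2x}\right)^s\left(\frac{ex}s\right)^s=e^{-s}\le\frac1{2N}.
$$
Thus $|\sum_ib_iP(i)|\ge1-(2N-1)/(2N)>0$. This forces $n\le\deg P$ and proves the upper bound.

For the lower bound, complete each subset of $\{1,\dots,\lfloor\sqrt N\rfloor\}$ to a partition of $N$ by adding one part. The added part exceeds $\sqrt N$, so these partitions are distinct. A power sum of degree $j$ is an integer between $1$ and $N^j$. Hence $\nu=\nu(N)$ satisfies $2^{\lfloor\sqrt N\rfloor}\le N^{\nu(\nu+1)/2}$.
\end{proof}

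\begin{remark}
Problem 6.9 of Kostochka and West (2021) asks for the largest $N$ such that every complete multipartite graph on $N$ vertices is determined by its $n$-deck, {\it i.e.}, by the multiset of its induced subgraphs on $n$ vertices. The bounds of N\'ydl quoted there are $n\ln(n/2)$ and $(n+1)2^{n-1}$. The reconstruction of degree sequences by Groenland, Johnston, Scott, and Tan (2021) raises the first to order $n^2/\ln n$.

For $3\le n\le N$ the deck shows whether a graph is complete multipartite. For such a graph it carries the same information as the power sums of the part sizes $x_i$ up to degree $n$. Indeed, it gives the number $\sum_i\binom{x_i}j$ of independent $j$-sets for $j\le n$, and each count in the deck is a symmetric polynomial of degree at most $n$ in the $x_i$. By Theorem \ref{th:finite}, with new absolute constants, all of these graphs are determined when $N\le cn^3/\ln n$, and some are not when $N\ge Cn^4\ln^2n$.
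\end{remark}

\section*{References}

\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Acharya, J., Orlitsky, A., Suresh, A.T., and Tyagi, H. (2017). Estimating R\'enyi entropy of discrete distributions. {\it IEEE Trans.\ Inform.\ Theory} 63. arXiv:1408.1000.
\item Axelsson, O. and Lindskog, G. (1986). On the rate of convergence of the preconditioned conjugate gradient method. {\it Numer.\ Math.} 48, 499--523.
\item Borwein, P., Erd\'elyi, T., and K\'os, G. (1999). Littlewood-type problems on $[0,1]$. {\it Proc.\ London Math.\ Soc.} 79, 22--46.
\item Deift, P. and Simon, B. (1983). Almost periodic Schr\"odinger operators III. {\it Comm.\ Math.\ Phys.} 90, 389--411.
\item Gates, A.J. (2026). Finite-resolution information from collision statistics. arXiv:2606.01218.
\item Groenland, C., Johnston, T., Scott, A., and Tan, J. (2021). Reconstruction from smaller cards. arXiv:2103.13359.
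\item Harris, B. (1959). Determining bounds on integrals with applications to cataloging problems. {\it Ann.\ Math.\ Statist.} 30, 521--548.
\item Kostochka, A.V. and West, D.B. (2021). On reconstruction of graphs from the multiset of subgraphs obtained by deleting $\ell$ vertices. {\it IEEE Trans.\ Inform.\ Theory} 67. arXiv:2004.05527.
\item Krein, M.G. and Nudel'man, A.A. (1977). {\it The Markov Moment Problem and Extremal Problems}. American Mathematical Society.
\item Mao, C.X. and Lindsay, B.G. (2007). Estimating the number of classes. {\it Ann.\ Statist.} 35, 917--930.
\item Spielman, D.A. and Woo, J.O. (2009). A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Ann.\ Statist.} 47, 857--883.
\item Zhang, Z. and Grabchak, M. (2016). Entropic representation and estimation of diversity indices. {\it J.\ Nonparametr.\ Stat.} 28. arXiv:1403.3031.
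\item Zhang, Z. and Zhou, J. (2010). Re-parameterization of multinomial distributions and diversity indices. {\it J.\ Statist.\ Plann.\ Inference} 140, 1731--1738.
\end{list}

\end{document}
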